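# Posterior Convergence Rates and the Capacity of a Prior

Claude

*Autonomous unpublished manuscript*

*AMS Subject Classifications.* 62G07, 62G20, 62F15, 62G10.

> We determine the size of the integrated likelihood ratio over an arbitrary set under an arbitrary prior. Up to a constant factor, and a constant factor in the sample size, it is a capacity of the set, computed from the prior and from inner products of pairs of densities. This holds without any assumption in the Gaussian white noise model, and for i.i.d. observations with bounded likelihood ratios. The Hausdorff $\alpha$-entropy and the prior concentration used by Xing (2008) are an upper and a lower estimate of this one quantity. We deduce necessary and sufficient conditions for posterior convergence with exponentially small remaining mass in any loss, and for ordinary convergence at the rate $1/\sqrt n$. We also evaluate the cumulative risk of the predictive densities at every true density. Finally, we show that in these models the second moment method always finds, within a constant factor, the sample size needed to test a simple hypothesis.

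## 1. Introduction.

A posterior probability is a quotient of two integrated likelihood ratios, and the general theory of posterior convergence consists of estimates for these two integrals. Schwartz (1965) bounded the denominator by the prior mass of Kullback–Leibler neighborhoods and the numerator by means of tests. Barron, Schervish and Wasserman (1999) showed that prior mass alone does not give Hellinger consistency. Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) obtained rates by adding a bound on metric entropy, while Walker (2004) and Walker, Lijoi and Prünster (2007) used sums of square roots of prior probabilities. Xing (2008) joined these approaches through the Hausdorff $\alpha$-entropy of Xing and Ranneby (2009), and enlarged the neighborhoods in the prior concentration condition.

These conditions are sufficient, but they need not find the true rate. In Section 3.2 the true rate differs by a power of $n$ from both the entropy rate and the prior concentration rate. Less is known in the converse direction. Barron (1988) characterized exponential consistency through tests, and Kleijn (2021) gave general criteria through tests and remote contiguity. Both refer to the $n$-fold sample space, where they are about as hard to check as the conclusion. Castillo (2008) and Hoffmann, Rousseau and Schmidt-Hieber (2015) gave methods for proving lower bounds. Haussler and Opper (1997) estimated the denominator from both sides, on average over the prior or for most parameters. Recent work that avoids entropy conditions, such as Agapiou and Castillo (2024) and Bariletto and Walker (2026), uses the special form of the prior.

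The Hausdorff $\alpha$-entropy suggests what is missing. Like a Hausdorff content, it is an infimum over coverings. In potential theory coverings bound hitting probabilities from above, and the exact answer is often a capacity, as in the theorem of Lyons (1992) on percolation. We prove that the same is true of the numerator and the denominator in Bayes' formula.

The energy in our capacity is the second moment used in lower bounds for testing; see Ingster and Suslina (2003) and Addario-Berry, Broutin, Devroye and Lugosi (2010). Restricting the prior before computing it is a known device (Perry, Wein, Bandeira and Moitra, 2018). Energy integrals also appear in Gaussian multiplicative chaos (Kahane, 1985; Shamov, 2016). The main new step is a general converse: if every restriction of the prior has large energy, then the integrated likelihood ratio is small. We have not found this in the literature. Its proof halves the signal and uses the log-concavity of Gaussian measure. The opposite bound uses reverse hypercontractivity, as in Liu, van Handel and Verdú (2020). We pass from Gaussian to i.i.d. observations by an interpolation of the kind used by Guerra and Toninelli (2002).

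Section 2 defines the capacity and states the theorems. Section 3 contains examples, including some which show that the bounds on likelihood ratios cannot be dropped. The main proofs are in Section 4.

## 2. Notations and Theorems.

Let $X_1,X_2,\dots$ be i.i.d. with density $f_0$ with respect to a $\sigma$-finite measure $\mu$ on a Polish space. We write $P$ and $E$ for probability and expectation under $f_0$, $H(f,g)=\|\sqrt f-\sqrt g\|_{L^2(\mu)}$ for the Hellinger distance, and $K$ for the Kullback–Leibler divergence. A prior $\Pi$ is a Borel probability measure on the densities, and all sets are assumed measurable. Put
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad Z_n(A)=\int_AR_n(f)\,\Pi(df).$$
The posterior $\Pi_n$ is $Z_n$ normalized to have mass one.

Fix $b\ge1$, put $L=16b$, and let
$$\mathbb F^+=\{f:\ f\le bf_0\},\qquad \mathbb F=\{f:\ f_0/b\le f\le bf_0\}.$$
For $f,g\in\mathbb F^+$ define the *overlap*
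$$\langle f,g\rangle=\int_{f_0>0}\frac{(f-f_0)(g-f_0)}{f_0}\,d\mu,\qquad \chi(f)^2=\langle f,f\rangle .$$
Then
$$H(f_0,f)^2\le\chi(f)^2\le4b\,H(f_0,f)^2.\tag{2.1}$$
We write $A_\varepsilon=\{f\in\mathbb F: H(f_0,f)\ge\varepsilon\}$.

**Definition.** *Let $t>0$. The energy of a set $B$ with $\Pi(B)>0$, and the capacity of a set $A$, are*
$$I_t(B)=\frac1{\Pi(B)^2}\int_B\int_Be^{t\langle f,g\rangle}\,\Pi(df)\,\Pi(dg),\qquad C_t(A)=\sup_{B\subset A,\ \Pi(B)>0}\frac{\Pi(B)}{I_t(B)}.$$
*If $\Pi(A)=0$, then $C_t(A)=0$.*

The capacity involves only the prior and the overlaps. The Hausdorff $\alpha$-entropy $J(\delta,A,\alpha)$ is the logarithm of $\inf\sum_j\Pi(B_j)^\alpha$, taken over countable coverings of $A$ by subsets of Hellinger balls of radius $\delta$. The following lemma relates the capacity to the classical quantities.

**Lemma 1.** *For subsets of $\mathbb F^+$ the following hold.*

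1. *$C_t(A)$ increases with $A$, decreases with $t$, and is at most $\Pi(A)$. The set function $C_t^{1/2}$ is countably subadditive.*
2. *$C_t(A)\ge e^{-4bt\varepsilon^2}\,\Pi(f\in A: H(f_0,f)\le\varepsilon)$.*
3. *If $\frac12\le\alpha<1$, $2\delta<\varepsilon$ and $A\subset A_\varepsilon$, then*
$$C_t(A)^\alpha\le\exp\{J(\delta,A,\alpha)-(1-\alpha)t(\varepsilon-2\delta)^2\}.$$

Thus prior concentration bounds the capacity from below, while the Hausdorff $\alpha$-entropy of a sieve and the prior mass outside it bound the capacity from above. Our main theorem says that the capacity itself has the right size.

**Theorem 1.** *Let $\Pi$ be any prior and let $n\ge1$.*

(i) *For every $A\subset\mathbb F^+$,*
$$E\,Z_n(A)^{1/2}\le140\;C_{n/L}(A)^{1/2}.$$

(ii) *For every $A\subset\mathbb F$,*
$$E\,Z_n(A)^{-1/2}\le2\;C_{Ln}(A)^{-1/2}.$$

By Markov's inequality, for $A\subset\mathbb F$ and $x>0$,
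$$P\{Z_n(A)>x\,C_{n/L}(A)\}\le\frac{140}{\sqrt x},\qquad P\{Z_n(A)<C_{Ln}(A)/x\}\le\frac2{\sqrt x}.\tag{2.2}$$
We have not tried to optimize the constants.

In the Gaussian white noise model no assumption is needed. There one observes $\theta_0+n^{-1/2}\xi$, where $\theta_0$ lies in a separable Hilbert space and $\xi$ is white noise. The overlap of $\theta$ and $\theta'$ is the inner product of $\theta-\theta_0$ and $\theta'-\theta_0$, and $R_n$ is the likelihood ratio with respect to $\theta_0$. Since the prior is arbitrary, this includes regression with a fixed design and Gaussian errors of known variance.

**Theorem 2.** *In the white noise model, for every prior, every $\theta_0$, every Borel set $A$ and every real $n>0$,*
$$E\,Z_n(A)^{1/2}\le70\;C_{n/16}(A)^{1/2},\qquad E\,Z_n(A)^{-1/2}\le C_{3n}(A)^{-1/2}.$$

We state the consequences for i.i.d. observations and assume from now on that $\Pi(\mathbb F)=1$. Corollaries 1 and 2 and Theorems 3–5 also hold in the white noise model, with the same proofs. There $b=1$, $\mathbb F$ and $\mathbb F^+$ are the whole space, and $H$ is the Hilbert distance.

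**Corollary 1.** *For every $A\subset\mathbb F$ and $x>0$, with probability at least $1-284/\sqrt x$,*
$$\frac1{x^2}\,\frac{C_{Ln}(A)}{C_{n/L}(\mathbb F)}\le\Pi_n(A)\le x^2\,\frac{C_{n/L}(A)}{C_{Ln}(\mathbb F)}.$$

*Proof.* Apply (2.2) to $A$ and to $\mathbb F$. ∎

Call a positive sequence $a_n$ *regular* if $a_m/a_n$ is bounded for $n/2\le m\le2n$. Let $d(f)\ge0$ be any measurable loss, for instance the supremum distance from $f_0$, a Wasserstein distance, or the error in a functional. Put $A^d_\delta=\{f\in\mathbb F:d(f)\ge\delta\}$.

**Theorem 3.** *Let $\delta_n$ and $\lambda_n$ be regular, with $\lambda_n\to\infty$ and $-\log C_n(\mathbb F)=O(\lambda_n)$. The following are equivalent.*

(a) *For every $M$ there is $r$ such that $P\{\Pi_n(A^d_{r\delta_n})\le e^{-M\lambda_n}\}\to1$.*

(b) *For every $M$ there is $r$ such that $C_n(A^d_{r\delta_n})\le e^{-M\lambda_n}$ for all large $n$.*

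*If $\lambda_n\ge\log n$, they are also equivalent to (a) with the inequality holding almost surely for all large $n$.*

By Lemma 1 one may take $\lambda_n=n\varepsilon_n^2$ for any regular prior concentration rate $\varepsilon_n$ with $n\varepsilon_n^2\to\infty$. An exponential bound as in (a) is what the classical proofs give.

The theorem does not decide ordinary convergence when $-\log C_n(A^d_{r\delta_n})$ and $-\log C_n(\mathbb F)$ tend to infinity at the same order, because the factor $L$ then matters.

For Hellinger rates the assumption on $C_n(\mathbb F)$ is itself a consequence of convergence.

**Corollary 2.** *Let $\varepsilon_n=n^{-a}(\log n)^c$ with $0<a<1/2$. Consider the statement that for every $M$ there is $r$ such that, almost surely, $\Pi_n(A_{r\varepsilon_n})\le e^{-Mn\varepsilon_n^2}$ for all large $n$. It holds if and only if both of the following hold.*

1.  *There are $r_0,c_0$ such that $\Pi(f:H(f_0,f)<r_0\varepsilon_n)\ge e^{-c_0n\varepsilon_n^2}$ for all large $n$.*
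2.  *For every $M$ there is $r$ such that $C_n(A_{r\varepsilon_n})\le e^{-Mn\varepsilon_n^2}$ for all large $n$.*

*Proof.* Condition 1 gives $-\log C_n(\mathbb F)=O(n\varepsilon_n^2)$. By Theorem 3 it remains to show that convergence implies condition 1. We iterate the lower bound argument of Castillo (2008).

For any $B$ we have $Z_n(B)\le10\,\Pi(B)$ with probability at least $0.9$, and $Z_n(\mathbb F)\ge C_{Ln}(\mathbb F)/100$ with probability at least $0.8$. Hence
$$P\{\Pi_n(B)\ge\tfrac12\}\ge0.9\quad\Longrightarrow\quad C_{Ln}(\mathbb F)\le2000\,\Pi(B).\tag{2.3}$$
For a suitable $r$ and all large $n$ this applies to $B_n=\mathbb F\setminus A_{r\varepsilon_n}$. In particular $\Pi(B_n)>0$. With $m=\lfloor n/2\rfloor$, Lemma 1 gives
$$2000\,\Pi(B_n)\ge\Pi(B_m)\exp(-4bLr^2n\varepsilon_m^2).$$
Iterating over $n,\lfloor n/2\rfloor,\dots$ and summing a geometric series, we get $-\log\Pi(B_n)=O(n\varepsilon_n^2)$. ∎

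At the parametric rate we can characterize ordinary convergence, without assuming that the model has finite dimension.

**Theorem 4.** *We have $\Pi_n(A_{r_n/\sqrt n})\to0$ in probability for every $r_n\to\infty$ if and only if*
$$\limsup_{t\to\infty}\frac{C_t(\mathbb F)}{C_{2t}(\mathbb F)}<\infty\qquad\text{and}\qquad\lim_{r\to\infty}\ \limsup_{t\to\infty}\frac{C_t(A_{r/\sqrt t})}{C_t(\mathbb F)}=0 .$$

Let $\hat f_k=\int f\,\Pi_k(df)$ be the predictive density, with $\Pi_0=\Pi$. Barron (1999) bounded its cumulative risk from above in terms of prior concentration. The capacity gives both bounds at every $f_0$.

**Corollary 3.** *For every $n$,*
$$-\log C_{n/L}(\mathbb F)-10\ \le\ \sum_{k=0}^{n-1}E\,K(f_0,\hat f_k)\ \le\ -\log C_{Ln}(\mathbb F)+2 .$$

*Proof.* By the chain rule the sum equals $-E\log Z_n(\mathbb F)$. By Jensen's inequality it lies between $-2\log E Z_n(\mathbb F)^{1/2}$ and $2\log EZ_n(\mathbb F)^{-1/2}$. Now apply Theorem 1. ∎

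Our last theorem involves no fixed prior. For a nonempty $A\subset\mathbb F^+$ let
$$\rho_n(A)=\inf_\phi\Big\{E\phi+\sup_{f\in A}E_f(1-\phi)\Big\},$$
where $\phi$ ranges over the tests based on $n$ observations. Let
$$c_t(A)=\sup_\nu\Big(\iint e^{t\langle f,g\rangle}\,\nu(df)\,\nu(dg)\Big)^{-1},$$
where $\nu$ ranges over the finitely supported probability measures on $A$.

**Theorem 5.** *For every nonempty $A\subset\mathbb F^+$ and every $n$,*
$$\tfrac12\,c_n(A)\le\rho_n(A)\le140\;c_{n/(2L)}(A).$$
*In particular, if $t^*=\inf\{t:c_t(A)\le2/3\}$, then $\rho_n(A)>1/3$ for $n<t^*$, and $\rho_n(A)\le1/3$ for $n>30Lt^*$.*

The first inequality is the classical second moment bound. The second shows that this bound is attained, up to a constant factor in $n$, for every alternative.

## 3. Illustrations.

### 3.1. Homogeneous priors.

Let $A$ be finite and let $\Pi$ be uniform on $A$. Suppose that a group acts transitively on $A$ and preserves overlaps. The kernel $e^{t\langle f,g\rangle}$ is positive definite, so the energy is a convex function of the measure. Averaging over the group shows that the uniform measure minimizes it. Therefore
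$$C_t(A)=\Pi(A)/I_t(A),\qquad c_t(A)=1/I_t(A).\tag{3.1}$$
The law of a single overlap then determines the integrated likelihood ratio, in the sense of Theorem 1.

Consider for example the problem of Addario-Berry et al. (2010). One observes a standard normal vector, shifted by $\tau$ on an unknown member $S$ of a family of sets of coordinates. Suppose that a group of permutations acts transitively on the family, as it does on the copies of any fixed graph in a complete graph. Let $S$ and $S'$ be independent and uniform on the family. By Theorem 5, the value of $\tau^2$ at which detection becomes possible is, within absolute constant factors, the solution of
$$E\,e^{\tau^2|S\cap S'|}=3/2 .$$

### 3.2. Oscillating densities.

The next prior is modelled on the example of Barron et al. (1999). Let $f_0=1$ on $[0,1]$, $\beta>0$ and $0<\gamma<1$. For $k=2,4,8,\dots$, let $h_{kj}$ equal $1$ and $-1$ on the two halves of $[(j-1)/k,j/k)$ and vanish elsewhere. Let $\mathbb F_k$ consist of the densities
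$$f=1+\tfrac12k^{-\beta}\sum_{j=1}^ks_jh_{kj},\qquad s_j=\pm1 .$$
The prior gives $\mathbb F_k$ a mass proportional to $e^{-k^\gamma}$, spread uniformly. Here $b=2$, and $H(f_0,f)\asymp k^{-\beta}$ on $\mathbb F_k$. The prior concentration rate is $n^{-\beta/(2\beta+\gamma)}$, and the entropy rate of the model is $n^{-\beta/(2\beta+1)}$.

Sign changes act transitively on $\mathbb F_k$, so (3.1) gives
$$-\log C_t(\mathbb F_k)=k^\gamma+k\log\cosh\big(\tfrac14tk^{-2\beta-1}\big)+O(1).$$
The middle term has order $\min(t^2k^{-4\beta-1},\,tk^{-2\beta})$. Put
$$k_n=n^{2/(4\beta+1+\gamma)},\qquad\lambda_n=k_n^\gamma,$$
and let $n/L\le t\le Ln$ and $R\ge1$. The exponent has order $\lambda_n$ when $k\asymp k_n$. It is at least a constant times $R^{2\beta}\lambda_n$ when $k\le k_n/R$, and at least $k^\gamma+O(1)\ge R^\gamma\lambda_n+O(1)$ when $k\ge Rk_n$.

Use the subadditivity in Lemma 1, and Corollary 1 with $x=e^{\lambda_n}$. For large $R$ the posterior concentrates almost surely on $k_n/R<k<Rk_n$. Its distance from $f_0$ therefore has the exact order
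$$n^{-2\beta/(4\beta+1+\gamma)}.$$
By Corollary 3 the average risk of the predictive densities has the exact order $\lambda_n/n$.

For $\beta=1$ and $\gamma=1/2$ the four rates are all different.

| Quantity | Rate |
|---|---|
| Entropy rate | $n^{-1/3}$ |
| Posterior distance from $f_0$ | $n^{-4/11}$ |
| Prior concentration rate | $n^{-2/5}$ |
| Square root of the average predictive risk | $n^{-9/22}$ |

### 3.3. Comparison of priors.

Let $T:\mathbb F\to\mathbb F$ be a measurable map, not necessarily linear, such that $|\langle Tf,Tg\rangle|\le|\langle f,g\rangle|$ for all $f,g$. Let $Z'_n$ be the total integrated likelihood ratio under the image of $\Pi$. We claim that the median of $Z_n'$ is at least an absolute constant times the median of $Z_m(\mathbb F)$, for every $m\ge L^2n$.

Let $f$ and $g$ be independent with law $\Pi(\cdot\mid B)$. Every moment of $\langle f,g\rangle$ is the squared norm of a tensor, and so is nonnegative. Hence the image of $\Pi(\cdot\mid B)$ has energy at most
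$$2E\cosh(t\langle f,g\rangle)\le2I_t(B).$$
Apply Theorem 1(ii) to this image and take the supremum over $B$. We get $E(Z_n')^{-1/2}\le2\sqrt2\,C_{Ln}(\mathbb F)^{-1/2}$. Theorem 1(i) gives $EZ_m(\mathbb F)^{1/2}\le140\,C_{Ln}(\mathbb F)^{1/2}$, and the claim follows from Markov's inequality.

### 3.4. Unbounded likelihood ratios.

Neither half of Theorem 1 survives without its assumption. Let $f_0$ be uniform on $m$ points, and let $\Pi$ be uniform on the $m$ densities $(1-\tau)f_0+\tau\delta_j$, where $\tau=1/(2n)$. The total integrated likelihood ratio is at least $(1-\tau)^n\ge1/2$. On the other hand, the diagonal terms give
$$I_t(B)\ge e^{t\tau^2(m-1)}/m$$
for every $B$. The capacity thus tends to zero as $m\to\infty$, for every fixed $t>0$. So (i) cannot hold with constants independent of $b$.

Next suppose that all densities in a set $A\subset\mathbb F^+$ of positive prior mass vanish on a common set of positive probability. Then $Z_n(A)=0$ with probability tending to one, although the capacity is positive. So (ii) fails.

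## 4. Lemmas and Proofs.

Jensen's inequality gives
$$1\le I_s(B)\le I_t(B)^{s/t}\qquad(0<s\le t).\tag{4.1}$$
The first inequality also follows from (4.3) below, which remains valid for unbounded sets in the white noise model.

*Proof of Lemma 1.* Monotonicity and the bound $C_t(A)\le\Pi(A)$ follow from (4.1). Put $\mathcal E(B)=\Pi(B)^2I_t(B)$. The kernel is positive, so $\mathcal E$ is superadditive on disjoint sets. Let $A_j$ be disjoint and $B\subset\bigcup_jA_j$. Then $\Pi(B\cap A_j)^3\le C_t(A_j)\,\mathcal E(B\cap A_j)$, and Hölder's inequality gives
$$\Pi(B)\le\Big(\sum_jC_t(A_j)^{1/2}\Big)^{2/3}\mathcal E(B)^{1/3}.$$
This is the subadditivity.

Part 2 follows by taking $B=\{f\in A:H(f_0,f)\le\varepsilon\}$, on which $\langle f,g\rangle\le4b\varepsilon^2$.

For part 3, take a covering $B_j$ as in the definition of $J$; we may assume it is disjoint. Let $B\subset A$ and $p_j=\Pi(B\cap B_j)/\Pi(B)$. Hellinger balls are convex. So if $p_j>0$, the mean $g_j$ of $\Pi(\cdot\mid B\cap B_j)$ satisfies $\chi(g_j)\ge H(f_0,g_j)\ge\varepsilon-2\delta$. By Jensen's inequality $I_t(B\cap B_j)\ge e^{t\chi(g_j)^2}$, and therefore
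$$I_t(B)\ge e^{t(\varepsilon-2\delta)^2}\sum_jp_j^2 .$$
Hölder's inequality gives $1\le(\sum_jp_j^\alpha)(\sum_jp_j^2)^{1-\alpha}$. Hence
$$\Pi(B)^\alpha\le I_t(B)^{1-\alpha}\,e^{-(1-\alpha)t(\varepsilon-2\delta)^2}\sum_j\Pi(B_j)^\alpha .$$
Since $I_t(B)^{1-\alpha}\le I_t(B)^\alpha$, the proof is complete. ∎

In Lemmas 2–4, $\Pi$ is a finite measure with masses $\pi_j>0$ at points $f_j$, $j\in S=\{1,\dots,m\}$. We identify sets of points with subsets of $S$. Choose $\theta_j\in\mathbb R^m$ with $\theta_j\cdot\theta_k=\langle f_j,f_k\rangle$. Let $Y$ be a standard normal vector in $\mathbb R^m$, and put
$$\ell_\theta(y)=e^{\theta\cdot y-|\theta|^2/2},\qquad G_t(B)=\sum_{j\in B}\pi_j\,\ell_{\sqrt t\,\theta_j}(Y).$$
Thus $G_t(B)$ is the integrated likelihood ratio in the white noise model with $n=t$. We have
$$\ell_\theta\,\ell_{\theta'}=e^{\theta\cdot\theta'}\,\ell_{\theta+\theta'},\tag{4.2}$$
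and consequently
$$EG_t(B)=\Pi(B),\qquad EG_t(B)^2=\Pi(B)^2I_t(B).\tag{4.3}$$

The next lemma is the main step.

**Lemma 2.** *Let $s\ge0$, and let $D\subset S$ be such that $I_{t/4}(B)\ge e^s$ for every nonempty $B\subset D$. Then*
$$E\,G_t(D)^{1/2}\le(1+\sqrt2)\,e^{-s/6}\,\Pi(D)^{1/2}.$$

*Proof.* We may assume $\Pi(D)=1$. Let $V$ be the set of values of $Y$ at which $G_{t/4}(D)\le e^{s/3}$. It is convex, because $G_{t/4}(D)$ is a convex function of $Y$. Markov's inequality gives $P(Y\notin V)\le e^{-s/3}$. By the theorem of Prékopa (1973), the function
$$p(\theta)=P(Y+\theta\in V)=E[\ell_\theta(Y)\,1_V(Y)]$$
is log-concave.

Let $B=\{j\in D:\ p(\sqrt t\,\theta_j)\ge e^{-s/3}\}$. By log-concavity,
$$p\big(\sqrt t\,(\theta_j+\theta_k)/2\big)\ge e^{-s/3}\qquad\text{for all }j,k\in B .$$
If $B$ is nonempty, (4.2) therefore gives
$$E[G_{t/4}(B)^2\,1_V]=\sum_{j,k\in B}\pi_j\pi_k\,e^{t\theta_j\cdot\theta_k/4}\,p\Big(\sqrt t\,\frac{\theta_j+\theta_k}2\Big)\ge e^{-s/3}\,\Pi(B)^2I_{t/4}(B)\ge e^{2s/3}\,\Pi(B)^2 .$$
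On $V$ we have $G_{t/4}(B)\le e^{s/3}$, so the left side is at most $e^{s/3}\Pi(B)$. Hence $\Pi(B)\le e^{-s/3}$, which also holds if $B$ is empty. It follows that
$$E[G_t(D)\,1_V]=\sum_{j\in D}\pi_j\,p(\sqrt t\,\theta_j)\le\Pi(B)+e^{-s/3}\le2e^{-s/3}.$$
The Cauchy–Schwarz inequality, applied on $V$ and on its complement, now gives
$$E\,G_t(D)^{1/2}\le\big(E[G_t(D)1_V]\big)^{1/2}+\big(EG_t(D)\big)^{1/2}P(Y\notin V)^{1/2}\le(\sqrt2+1)\,e^{-s/6}.\qquad∎$$

**Lemma 3.** *For every $t>0$,*
$$E\,G_t(S)^{1/2}\le70\,C_{t/16}(S)^{1/2},\qquad E\,G_t(S)^{-1/2}\le\big(I_{3t}(S)/\Pi(S)\big)^{1/2}.$$

*Proof.* By (4.3), $I_{t/4}(B)^{1/2}$ is the $L^2$ norm of $G_{t/4}(B)/\Pi(B)$. So if two disjoint sets have $I_{t/4}\le e^s$, their union does too.

For $s=1,2,\dots$, let $D_s$ be a maximal subset of $S\setminus(D_1\cup\dots\cup D_{s-1})$ with $I_{t/4}(D_s)\le e^s$, or the empty set if there is none. These sets partition $S$. Every nonempty $B\subset D_s$ has $I_{t/4}(B)\ge e^{s-1}$. For $s=1$ this is (4.1). For $s\ge2$ it holds because otherwise $B$ could have been added to $D_{s-1}$.

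By (4.1), a nonempty $D_s$ satisfies
$$\Pi(D_s)\le C_{t/16}(S)\,I_{t/16}(D_s)\le C_{t/16}(S)\,e^{s/4}.$$
The square root is subadditive, so Lemma 2 gives
$$E\,G_t(S)^{1/2}\le\sum_sE\,G_t(D_s)^{1/2}\le(1+\sqrt2)\,C_{t/16}(S)^{1/2}\sum_{s\ge1}e^{-(s-1)/6+s/8}\le70\,C_{t/16}(S)^{1/2}.$$

For the second inequality, let $T_\rho F(y)=EF(\rho y+\sqrt{1-\rho^2}\,Y)$ and $\|F\|_q=(EF(Y)^q)^{1/q}$. The reverse hypercontractive inequality of Borell (1982) states that $\|T_\rho F\|_q\ge\|F\|_p$ for positive $F$, provided $q<p<1$ and $\rho^2\le(1-p)/(1-q)$.

Take $p=1/2$, $q=-1/2$ and $\rho^2=1/3$. Since $T_\rho\ell_\theta=\ell_{\rho\theta}$, we have $T_\rho G_{3t}(S)=G_t(S)$. Hölder's inequality and (4.3) then give
$$\|G_t(S)\|_{-1/2}\ge\|G_{3t}(S)\|_{1/2}\ge\frac{(EG_{3t}(S))^3}{EG_{3t}(S)^2}=\frac{\Pi(S)}{I_{3t}(S)}.\qquad∎$$

We now compare i.i.d. observations with Gaussian ones.

**Lemma 4.** *If all $f_j\in\mathbb F^+$, then*
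$$EZ_n(S)^{1/2}\le2\,EG_{n/b}(S)^{1/2}.$$
*If all $f_j\in\mathbb F$, then*
$$EZ_n(S)^{-1/2}\le2\,EG_{4bn}(S)^{-1/2}.$$

*Proof.* Let $q=1/2$ in the first case and $q=-1/2$ in the second. Let $W$ be a standard Brownian motion in $\mathbb R^m$, independent of the observations, and put
$$U_{k,t}=\sum_j\pi_jR_k(f_j)\,e^{\theta_j\cdot W_t-t|\theta_j|^2/2}.$$
Let $g=g_{k,t}$ be the mixture of the $f_j$ with weights proportional to the terms of this sum, and put $g=f_0$ if the sum vanishes. The same mixture of the $\theta_j$ has length $\chi(g)$.

Integrating over $X_{k+1}$ gives
$$EU_{k+1,t}^q-EU_{k,t}^q=E[U_{k,t}^q\,\Delta_q(g)],\qquad \Delta_q(g)=\int(g/f_0)^qf_0\,d\mu-1,\tag{4.4}$$
and Itô's formula gives
$$\frac{\partial}{\partial t}EU_{k,t}^q=\frac{q(q-1)}2\,E[U_{k,t}^q\,\chi(g)^2].\tag{4.5}$$
The factor $q(q-1)/2$ is $-1/8$ in the first case and $3/8$ in the second.

In the first case $g\in\mathbb F^+$, and (2.1) gives
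$$\Delta_{1/2}(g)=-\tfrac12H(f_0,g)^2\le-\frac{\chi(g)^2}{8b}.$$
In the second case $g\in\mathbb F$. With $z=\sqrt{g/f_0}\ge b^{-1/2}$ we have
$$\Delta_{-1/2}(g)=\int(z-1)^2\Big(\frac12+\frac1z\Big)f_0\,d\mu\le\frac{3b}2\,\chi(g)^2 .$$
The integral here is $\frac32H_*(f_0,g)^2$ in the notation of Xing (2008). Thus (4.4) is at most $\kappa$ times (4.5), with $\kappa=1/b$ in the first case and $\kappa=4b$ in the second.

Let
$$\Phi(a,t)=\sum_{k\ge0}e^{-a}\frac{a^k}{k!}\,EU_{k,t}^q .$$
We have $\chi(g)^2\le b$, and $EU^q_{k,t}=O(b^{k/2})$ locally uniformly in $t$. So $\Phi$ is continuously differentiable and may be differentiated termwise. The derivative $\partial_a\Phi$ is the Poisson average of (4.4), and $\partial_t\Phi$ is the Poisson average of (4.5). Therefore $\partial_a\Phi\le\kappa\,\partial_t\Phi$, and $s\mapsto\Phi(ns,\kappa n(1-s))$ is nonincreasing on $[0,1]$. This gives
$$\Phi(n,0)\le\Phi(0,\kappa n)=EG_{\kappa n}(S)^q .$$

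By (4.4), $EZ_k(S)^q$ is monotone in $k$. The integer $n$ is a median of the Poisson distribution with mean $n$ (Choi, 1994). Hence $EZ_n(S)^q\le2\Phi(n,0)$. ∎

*Proof of Theorems 1 and 2.* For finitely supported measures, Lemmas 3 and 4 give the upper bounds. Applied to each $B\subset A$, they also give the lower bounds, because $Z_n(A)\ge Z_n(B)$ and $12b\le L$. It remains to pass to general priors.

Identify $f$ with $f/f_0-1$ in the separable space $L^2(f_0\,d\mu)$, or $\theta$ with $\theta-\theta_0$, so that the overlap is the inner product. Suppose first that $A$ lies in a ball of radius $R$ about the origin. This is automatic in Theorem 1.

Given $\eta>0$, partition $A$ into countably many cells of diameter at most $\eta$. Keep finitely many cells of positive mass, discarding total mass at most $\eta$. Move the mass of each remaining cell to one of its points, and let $Z_n'$ be the total integrated likelihood ratio of the resulting finite measure.

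The $L^1$ distance between the likelihood ratios of two points in a cell is at most $n\eta$ in the i.i.d. model and at most $\sqrt n\,\eta$ in the white noise model. Hence $Z_n'\to Z_n(A)$ in $L^1$ as $\eta\to0$. Overlaps change by at most $2R\eta$, so the new capacity is at most $e^{2tR\eta}C_t(A)$. Letting $\eta\to0$ proves the upper bounds.

For the lower bounds, make the same approximation of a set $B\subset A$ of positive mass. The mass and the energy of the finite measure converge to those of $B$. Apply Fatou's lemma along an almost surely convergent subsequence, and then take the supremum over $B$.

For unbounded sets in the white noise model, intersect $A$ and $B$ with balls of increasing radius. The integrals $Z_n$, $\Pi$ and $\Pi^2I_t$ converge monotonically, and the capacity of a subset of $A$ is at most that of $A$. Both bounds therefore pass to the limit. ∎

*Proof of Theorem 3.* By regularity there is $c>0$ with the following property. If $m=\lfloor n/L\rfloor$ and $n$ is large, then $\delta_m/\delta_n$ and $\lambda_m/\lambda_n$ lie in $[c,1/c]$. There is also $c'$ with $C_{Ln}(\mathbb F)\ge e^{-c'\lambda_n}$ for large $n$.

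Assume (b). For large $n$,
$$C_{n/L}(A^d_{r\delta_n/c})\le C_m(A^d_{r\delta_m})\le e^{-cM\lambda_n}.$$
Corollary 1 with $x=e^{3\lambda_n}$ gives
$$\Pi_n(A^d_{r\delta_n/c})\le e^{(6+c'-cM)\lambda_n}$$
outside an event of probability at most $284e^{-3\lambda_n/2}$. Since $M$ is arbitrary, (a) follows. If $\lambda_n\ge\log n$, these probabilities are summable, and the Borel–Cantelli lemma gives the almost sure form. That form in turn implies (a).

Assume (a), and write $A=A^d_{r\delta_m}$. For large $m$, the three inequalities
$$\Pi_m(A)\le e^{-M\lambda_m},\qquad Z_m(\mathbb F)\le10,\qquad Z_m(A)\ge C_{Lm}(A)/100$$
hold together with positive probability. Hence $C_{Lm}(A)\le1000e^{-M\lambda_m}$. Taking $m=\lfloor n/L\rfloor$, we obtain
$$C_n(A^d_{r\delta_n/c})\le1000e^{-cM\lambda_n}.$$
This proves (b). ∎

*Proof of Theorem 4.* The convergence in the theorem is equivalent to
$$\lim_{r\to\infty}\ \limsup_{n\to\infty}E\,\Pi_n(A_{r/\sqrt n})=0.\tag{4.6}$$

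Assume the two conditions on the capacity. By the first, $C_{Ln}(\mathbb F)$ and $C_{n/L}(\mathbb F)$ have the same order. Corollary 1 gives
$$E\,\Pi_n(A_{r/\sqrt n})\le x^2\,\frac{C_{n/L}(A_{r/\sqrt n})}{C_{Ln}(\mathbb F)}+\frac{284}{\sqrt x}.$$
Letting $n$, $r$ and $x$ tend to infinity in this order proves (4.6).

Conversely, assume (4.6). For some $r$ and all large $n$, (2.3) applies to $B_n=\mathbb F\setminus A_{r/\sqrt n}$. Together with Lemma 1 it gives
$$C_{Ln}(\mathbb F)\le2000\,\Pi(B_n)\le2000\,e^{16bLr^2}\,C_{4Ln}(\mathbb F).$$
For large $t$ and $n=\lfloor t/L\rfloor$ we have $Ln\le t\le2Ln$, so the first condition follows by monotonicity.

For the same $t$ and $n$, and every $r$,
$$C_t(A_{r/\sqrt t})\le C_{Ln}(A_{r/\sqrt{2Ln}}).$$
By Corollary 1 with a fixed large $x$, the right side is at most an absolute constant times
$$C_{n/L}(\mathbb F)\;E\,\Pi_n(A_{r/\sqrt{2Ln}}).$$
By the first condition $C_{n/L}(\mathbb F)=O(C_t(\mathbb F))$. The second condition now follows from (4.6). ∎

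*Proof of Theorem 5.* For a finitely supported probability measure $\nu$ on $A$, put $Z=\int R_n\,d\nu$. The minimax theorem for tests in dominated families (Le Cam, 1986, Chapter 16) states that
$$\rho_n(A)=\sup_\nu E\min(1,Z).$$

We have $EZ=1$. Since $1+\langle f,g\rangle\ge0$,
$$EZ^2=\iint(1+\langle f,g\rangle)^n\,d\nu\,d\nu\le\iint e^{n\langle f,g\rangle}\,d\nu\,d\nu .$$
By the Cauchy–Schwarz inequality,
$$E\min(1,Z)\ge E\frac Z{1+Z}\ge\frac1{1+EZ^2}\ge\frac1{2EZ^2}.$$
This proves the lower bound.

For the upper bound, apply Theorem 1(i) with the prior $\nu$. Its capacity is at most $c_t(A)$. By (4.1), $c_{kt}(A)\le c_t(A)^k$ for $k\ge1$. Hence
$$E\min(1,Z)\le EZ^{1/2}\le140\,c_{n/L}(A)^{1/2}\le140\,c_{n/(2L)}(A).$$
The last assertion follows from the same property of $c_t$, since $140\,(2/3)^{15}<1/3$. ∎
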